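# Bounce-and-Run from the Corner Itself

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polynomial mixing bound for hit-and-run grows like $\ln(1/d)$, where $d$ is the distance from the starting point to the boundary. We give a random walk for which $d$ does not matter. In a convex body in $\mathbb R^n$ of diameter $D$ that contains a ball of known radius $r$, it comes within $\varepsilon$ of uniform in $O\big(\frac{nD^2}{r^2}\ln\frac{nD}{r\varepsilon}\big)$ expected steps from every point, vertices included. A step uses one chord and a supporting hyperplane at its end; with chords alone, leaving a vertex can take exponentially many queries. Given only a membership oracle, $r$, $D$ and an interior point, we reduce the dependence of the number of queries on $d$ to $\ln\ln(1/d)$. When the exact depth of the point is unknown, this order is optimal unless exponentially many queries are made.

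## 1 Introduction

A random walk that is to sample a convex body $K\subseteq\mathbb R^n$ ($n\ge2$) has to be started somewhere. Often the point at hand is the worst one imaginable, such as a vertex returned by a linear program. Throughout, $K$ has diameter $D$ and contains a ball of radius $r$ whose *location is unknown*. We write $\pi_K$ for the uniform distribution on $K$.

Hit-and-run [26] picks a random line through the current point and moves to a random point of the chord. Lovász and Vempala [18] proved that from a point at distance $d$ from the boundary it is within total variation distance $\varepsilon$ of $\pi_K$ after
$$O\Big(\frac{n^3D^2}{r^2}\ln\frac{D}{d\varepsilon}\Big)$$
steps. Later work replaced the diameter by isoperimetric constants [6, 13]. For an isotropic body, the spectral gap bound of Kook and Vempala [13] gives $n^3\ln(n/d)$ steps from a point, up to factors logarithmic in $n/\varepsilon$. Coordinate hit-and-run also mixes from a cold start [22], with a bound that again depends on the start. The fast membership algorithms for sampling [14] and rounding [16] are given the center of an inscribed ball, whose radius enters their bounds.

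None of these results says anything as $d\to0$. Smith's bound [26] holds uniformly over interior points, but it is exponential in $n$. Reflected Brownian motion mixes uniformly [17], but its projected discretization [4] is biased and needs a number of projections polynomial in $1/\varepsilon$.

Is there a random walk that mixes rapidly from the corner itself? We show that there is. *Bounce-and-run* keeps a point $x\in K$ and a velocity $v$, which is initially a standard Gaussian vector. Put
$$\lambda=\frac{16n}{r},\qquad a=1-\frac1{4n}.$$
In each step we draw an exponential random variable $s$ of mean $1/\lambda$ and do one of the following.

- **Run.** If $x+sv\in K$, move there and replace $v$ by $av+\sqrt{1-a^2}\,g$, where $g$ is a standard Gaussian vector.
- **Bounce.** Otherwise move to the point where the ray from $x$ in direction $v$ leaves $K$. Take an outer unit normal $\nu$ there with $v^T\nu\ge0$. Replace the component $v^T\nu$ of $v$ by $-\xi$, where $\xi>0$ is drawn from the density $\xi e^{-\xi^2/2}$.

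Such a normal exists: separate $K$ from the rest of the ray. If there are several, any fixed measurable rule may choose one. In a polytope we can take the constraint that stops the ray, so a step costs about as much as a step of hit-and-run.

A clock advances by the time travelled in each step, which may be zero. We write $(X_t,V_t)$ for the state at clock time $t$. The output is $X_t$ for a prescribed $t$.

Let $\Lambda$ be the *transport constant* of $K$, the least number such that
$$W_2(\rho,\pi_K)^2\le2\Lambda\,\mathrm{KL}(\rho\,|\,\pi_K)\tag{1}$$
for all distributions $\rho$. Here $W_2$ is the quadratic Wasserstein distance and KL is relative entropy.

**Theorem 1.1** *Let $K$ be a convex body of diameter $D$ that contains a ball of radius $r$, and let $0<\varepsilon<1$. Start bounce-and-run at any point of $K$, on the boundary or not. Then for*
$$t\ge C\Big(r+\frac\Lambda r\Big)\ln\frac{nD}{r\varepsilon},$$
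*where $C$ is an absolute constant, the law of $X_t$ is within total variation distance $\varepsilon$ of $\pi_K$. For every $t$, the expected number of steps needed to reach time $t$ is at most $19nt/r+n+3D^2/r^2$.*

**Corollary 1.2** *From any point of $K$, bounce-and-run comes within $\varepsilon$ of $\pi_K$ in*
$$O\Big(\frac{nD^2}{r^2}\ln\frac{nD}{r\varepsilon}\Big)$$
*expected steps. If $K$ is isotropic and we take $r=1$, then $O(n^2\ln(n/\varepsilon))$ expected steps suffice.*

Thus $d$ disappears. In addition, the number of steps is smaller than in [18] by a factor of about $n^2$, and for isotropic bodies it is smaller than in [13] by a factor of about $n$. The price is the normal vector. Of course, an algorithm with access to separating hyperplanes could first look for a deep point by cutting planes. The point of Theorem 1.1 is that a single time-homogeneous walk, whose stationary position is exactly uniform, needs no such preparation.

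The ingredients of the walk are classical. The rule at the wall is a case of the Cercignani–Lampis model of gas kinetics [5], and the partial renewal of the velocity is due to Horowitz [10]. Gryazina and Polyak [9] proposed billiards with mirror reflections as a practical remedy for corners. Such dynamics were analyzed in $L^2$ by Eberle and Lörler [8] and used from a warm start in [16]. Dieker and Vempala [7] analyzed a billiard that redraws the whole direction at each bounce, assuming bounded curvature.

What is new is that redrawing *only the normal component* bounds the number of bounces from every start. Mirror reflection does not do this. From a boundary point of the unit ball, each of its chords lasts for time $2|v^T\nu|/|v|^2$, so the expected number of reflections before the first run is infinite.

It is natural to ask what can be done without normals. In the next two theorems we count oracle calls, which may be made at arbitrary real points.

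**Theorem 1.3** *Suppose we are given $r$, $D$, $\varepsilon$, a membership oracle for $K$, and an interior point at an unknown distance $d$ from the boundary. Then we can generate a point whose law is within $\varepsilon$ of $\pi_K$ with*
$$\Big(n\ln\frac D{r\varepsilon}\Big)^{O(1)}+O\Big(n\ln\frac Dr\cdot\ln\ln\frac{2D}d\Big)$$
*queries in expectation.*

**Theorem 1.4** *Let $n$ and $1/d$ exceed an absolute constant. Consider sampling with error $1/8$ from bodies with $D=1$ and $r=1/3$. In the worst case:*

*(a) Hit-and-run needs $\Omega(\min\{\ln(1/d),e^{n/8}\})$ steps from a point at distance $d$ from the boundary.*

*(b) An algorithm that is given a point, known only to be at distance at least $d$ from the boundary, needs $\Omega(\min\{\ln\ln(1/d),e^{n/8}\})$ membership queries in expectation.*

*(c) An algorithm that is given a boundary point, and may ask for the intersection of $K$ with any line, needs $\Omega(2^n)$ queries in expectation.*

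### 1.1 Outline of the analysis

At a vertex the walk may bounce many times without moving, and it then behaves like the perceptron algorithm [23]. On average, a bounce adds at most $2$ to $|v|^2$ and at least $r/D$ to the component of $v$ towards the hidden ball. After $O(n+D^2/r^2)$ expected bounces, $v$ must therefore point into $K$. In Section 2 we turn this into a quadratic potential that works along the whole trajectory.

Since bounces are rarer than runs in the long term, two runs soon occur in a row. The Gaussian vector drawn in the first spreads the position, and the one drawn in the second spreads the velocity. This gives a bound $M$ on the density that does not depend on the start (Section 3).

The bound $M$ is exponentially large. But the relative entropy decays exponentially (Section 4), so only $\ln\ln M$ enters the mixing time (Section 5). Section 6 treats the weaker oracles.

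## 2 Bounding the number of bounces

In Sections 2–5 we place the origin at the center of the inscribed ball. Then $|x|\le D$ on $K$, and
$$y^T\nu\ge r\tag{2}$$
for every outer unit normal $\nu$ at a boundary point $y$. Put $\beta=\lambda(1-a)=4/r$.

We call the change of velocity at the end of a run a *kick*. Since the exponential distribution has no memory, kicks occur at the times of an independent Poisson process of rate $\lambda$. Between bounces, a function $f(x,v)$ has *drift*
$$\mathcal Af=v^T\nabla_xf+\lambda\big(\mathsf Ef(x,av+\sqrt{1-a^2}\,g)-f(x,v)\big).$$
By Dynkin's formula, the expected change of $f$ along the walk is the expected time integral of $\mathcal Af$ plus the expected sum of its jumps at bounces.

Our potential is
$$U(x,v)=\tfrac12|v|^2+\tfrac12|v+\beta x|^2=|v|^2+\beta x^Tv+\tfrac12\beta^2|x|^2 .$$
We write $U_t=U(X_t,V_t)$. Note that
$$\tfrac12|v|^2\le U\le\tfrac32|v|^2+16D^2/r^2,\tag{3}$$
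and that $\mathsf EU_0\le n+8D^2/r^2$ when $X_0$ is fixed and $V_0$ is standard Gaussian.

**Lemma 2.1** *Start the walk from any law with $\mathsf E|V_0|^2<\infty$, and stop it at a stopping time $T\le t$. Let $N$ be the number of bounces, and let $J$ be the sum of the lengths of the velocity changes at these bounces. Then*
$$\mathsf EU_T+3\,\mathsf EN\le\mathsf EU_0+\frac{\lambda t}2\qquad\text{and}\qquad\mathsf EJ<\infty .$$
*In particular, every clock time is almost surely reached in finitely many steps.*

**Proof.** The drift of $|v|^2$ is $(1+a)\beta(n-|v|^2)$. The drift of $x^Tv$ is $|v|^2-\beta x^Tv$, and that of $|x|^2/2$ is $x^Tv$. Hence
$$\mathcal AU=(1+a)\beta n-a\beta|v|^2\le\frac\lambda2-\frac{3|v|^2}r.\tag{4}$$
Consider a bounce at $y$, and let $\zeta=v^T\nu\ge0$. The velocity changes by $-(\zeta+\xi)\nu$, so by (2),
$$\Delta U=\xi^2-\zeta^2-\beta(\zeta+\xi)\,y^T\nu\le\xi^2-4(\zeta+\xi).$$
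We have $\mathsf E\xi^2=2$ and $\mathsf E\xi=\sqrt{\pi/2}>5/4$. So, given the past,
$$\mathsf E\Delta U\le-3\qquad\text{and}\qquad\mathsf E\Delta U\le-2\,\mathsf E(\zeta+\xi).\tag{5}$$

Stop the walk after at most $k$ steps, so that all terms are integrable. Dynkin's formula, with (4) and (5), gives the first inequality of the lemma. It also gives the same inequality with $2J$ in place of $3N$. Since $U\ge0$, we may let $k\to\infty$ by monotone convergence and Fatou's lemma. $\square$

## 3 A start-free bound on the density

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mu=\pi_K\otimes\gamma$. Write $R$ for the transition kernel of a kick, and $Q_t$ for that of the walk run for time $t$ without kicks. The latter is well defined by Lemma 2.1, because the Poisson process avoids $[0,t]$ with positive probability.

**Lemma 3.1** *Both $R$ and $Q_t$ preserve $\mu$. Hence $\mu$ is stationary for bounce-and-run.*

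**Proof.** This is clear for $R$. For $Q_t$, recall that almost every boundary point $y$ has a unique normal $\nu(y)$. Consider the finite measure $|v^T\nu(y)|\,dS(y)\,d\gamma(v)$, where $dS$ is surface area. Let $m_-$ and $m_+$ be its restrictions to $v^T\nu<0$ and $v^T\nu>0$.

For fixed $v$, projection along $v$ carries each of the two parts of $|v^T\nu|\,dS$ to $|v|$ times Lebesgue measure on the shadow of $K$. This has two consequences. First, crossing a chord carries $m_-$ to $m_+$. Second, if $\ell(y,v)$ is the crossing time, then the map $(y,v,s)\mapsto(y+sv,v)$, for $0\le s<\ell$, carries $m_-\otimes ds$ to $\mathrm{vol}(K)\mu$.

Under $m_\pm$, given $y$ and the tangential part of $v$, the variable $|v^T\nu|$ has the law of $\xi$. So a bounce carries $m_+$ back to $m_-$.

Let $Z_s$ be the kick-free process started from $m_-$. We have shown that $Z_\ell$ is again distributed according to $m_-$. For bounded $f$,
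$$\mathrm{vol}(K)\int Q_tf\,d\mu=\mathsf E\int_t^{\ell+t}f(Z_s)\,ds=\mathsf E\int_0^\ell f(Z_s)\,ds+\mathsf E\int_\ell^{\ell+t}f(Z_s)\,ds-\mathsf E\int_0^tf(Z_s)\,ds .$$
The last two terms cancel, and the remaining one is $\mathrm{vol}(K)\int f\,d\mu$. $\square$

Let $\tau$ be the first time at which two consecutive steps have both been runs.

**Lemma 3.2** *Let $t_0=r+3D^2/(nr)$. From any starting point in $K$,*
$$\mathsf P(\tau>t)\le(n+9D^2/r^2)\,e^{-t/t_0}.$$

**Proof.** Let $I=0$ if the last completed step was a run, and $I=1$ otherwise. Set $\Phi=U+2I+1$ before $\tau$, and $\Phi=0$ from $\tau$ on.

At a bounce before $\tau$, the expected jump of $\Phi$ is at most $-3+2<0$, by (5). At a kick with $I=1$, the jump is $\Delta U-2$. At a kick with $I=0$, the value drops from $U+1$ to $0$, so the jump is at most $\Delta U-1$. By (4), the drift of $\Phi$ before $\tau$ is therefore at most
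$$\mathcal AU-\lambda\le-\frac{8n+3|v|^2}r\le-\frac\Phi{t_0}.$$
The last step uses $\Phi\le\frac32|v|^2+17D^2/r^2$, which follows from (3) and $D\ge2r$.

Applying Dynkin's formula to $e^{t/t_0}\Phi$ as in Lemma 2.1, we get $\mathsf E\Phi_t\le e^{-t/t_0}\,\mathsf E\Phi_0$. Finally, $\Phi\ge1$ before $\tau$, and $\mathsf E\Phi_0\le n+9D^2/r^2$. $\square$

**Theorem 3.3** *Let $t_1=t_0\ln\big(6(n+9D^2/r^2)/\varepsilon\big)$. From any starting point in $K$, the law of $(X_{t_1},V_{t_1})$ is the sum of a measure of mass at most $\varepsilon/2$ and a measure bounded by $M\mu$, where*
$$\ln M\le\Big(\frac{nD}{r\varepsilon}\Big)^{O(1)}.$$

**Proof.** Put
$$h=\frac{\varepsilon}{6\lambda^2t_1},\qquad b=\frac6\varepsilon\Big(2n+\frac{16D^2}{r^2}+\lambda t_1\Big).$$
Let $s_1<s_2<\cdots$ be the kick times. Let $E_k$ be the event that $s_k+h\le s_{k+1}\le t_1$, that no bounce occurs between these two kicks, and that $|v|^2\le b$ just after the second.

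If no $E_k$ occurs, then one of three things happens.

- We have $\tau>t_1$. By Lemma 3.2, this has probability at most $\varepsilon/6$.
- Two kicks in $[0,t_1]$ are less than $h$ apart. This has probability at most $\lambda^2t_1h=\varepsilon/6$.
- We have $\tau\le t_1$, and $|v|^2>b$ just after the kick at $\tau$. By (3), Lemma 2.1 and Markov's inequality, this has probability at most $\varepsilon/6$.

So $\bigcup_kE_k$ has probability at least $1-\varepsilon/2$.

Now condition on the kick times and on the state $(x,v)$ just before the $k$-th kick. On $E_k$, the state just after the next kick is
$$\big(x+(s_{k+1}-s_k)v',\ \ av'+\sqrt{1-a^2}\,g'\big),\qquad v'=av+\sqrt{1-a^2}\,g,$$
where $g,g'$ are independent Gaussian vectors. Its Lebesgue density on $E_k$ is thus at most $(2\pi(1-a^2)h)^{-n}$. On the set $|v|^2\le b$, the density of $\mu$ is at least $D^{-n}(2\pi)^{-n/2}e^{-b/2}$. So the law of this state, restricted to $E_k$, is at most $M_0\mu$, where
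$$M_0=(4nD/h)^ne^{b/2}.$$

By Lemma 3.1 this bound persists until time $t_1$. Sum over the $k$ with $s_{k+1}\le t_1$ and average over the kick times. We obtain $M=\lambda t_1M_0$. Each of $\lambda t_1$, $D/h$ and $b$ is bounded by a polynomial in $nD/(r\varepsilon)$. $\square$

## 4 Decay of the entropy

The method of this section is due to Lu [20], who bounded the second derivative of the Wasserstein distance along Langevin dynamics in $\mathbb R^n$. Monmarché and Wang [21] studied entropy decay for piecewise deterministic samplers. Our process has a nonsmooth wall and a random law of reflection, so we give a full proof. The wall turns out to contribute a term of the right sign.

Suppose in this section that the initial law has bounded density with respect to $\mu$. By Lemma 3.1, the law $\sigma_t$ of $(X_t,V_t)$ satisfies the same bound. Write
$$H(t)=\mathrm{KL}(\sigma_t|\mu)=H_x(t)+H_v(t).$$
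Here $H_x$ is the relative entropy of $X_t$ with respect to $\pi_K$. The term $H_v$ is the expected relative entropy of the law of $V_t$ given $X_t$, with respect to $\gamma$.

**Lemma 4.1** *The function $H$ is nonincreasing, and $\beta\int_0^\infty H_v(t)\,dt\le H(0)$.*

**Proof.** A kernel that preserves $\mu$ does not increase relative entropy, which gives the first claim. By the Gaussian logarithmic Sobolev inequality, a kick multiplies relative entropy with respect to $\gamma$ by at most $a^2$. Hence
$$\mathrm{KL}(\sigma_tR\,|\,\mu)\le H(t)-(1-a^2)H_v(t).$$
Conditioning on the time of the last kick, we have
$$\sigma_{t+s}=e^{-\lambda s}\sigma_tQ_s+\int_0^s\lambda e^{-\lambda z}\,\sigma_{t+s-z}RQ_z\,dz .$$
Since relative entropy is convex and $\lambda(1-a^2)\ge\beta$, this gives
$$H(t+s)\le H(t)-\beta e^{-\lambda s}\int_t^{t+s}H_v .$$
Sum over $t=0,s,2s,\dots$ and let $s\to0$. $\square$

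We need the theorem of Brenier and McCann [27, Theorems 2.12 and 4.8], in the following form. Let $\rho$ be a positive probability density on $\mathbb R^n$ with finite second moment. Then there is a convex function $\varphi$ whose gradient carries $\rho$ to $\pi_K$ and satisfies $\int|x-\nabla\varphi|^2\rho=W_2(\rho,\pi_K)^2$. Moreover, the absolutely continuous part $A$ of the Hessian of $\varphi$ satisfies
$$\det A=\mathrm{vol}(K)\,\rho\quad\text{almost everywhere.}\tag{6}$$

**Lemma 4.2** *Let $W(t)=\frac12W_2(\mathrm{law}(X_t),\pi_K)^2$. In the sense of distributions on $(0,\infty)$,*
$$W''+\beta W'\le2H_v-H_x .$$

**Proof.** We first smooth the process. Let $G$ have density proportional to $\exp(-\sqrt{1+|z|^2})$ on $\mathbb R^n$. Let $S$ have a smooth density with compact support in $(0,1)$. Both are independent of everything else. Fix $\eta>0$, let $\kappa$ and $\chi$ be the densities of $\eta G$ and $\eta S$, and put
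$$\tilde X_t=X_{t+\eta S}+\eta G,\qquad\tilde V_t=V_{t+\eta S}.$$
Define
$$(\rho,j,\Pi)(t,x)=\mathsf E\int\chi(s-t)\,\kappa(x-X_s)\,(1,V_s,V_sV_s^T)\,ds,$$
$$F(t,x)=\mathsf E\sum\chi(s-t)\,\kappa(x-X_s)\,\Delta V .$$
The sum is over all bounces, where $s$ is the time of the bounce and $\Delta V$ the change of velocity. It is absolutely integrable by Lemma 2.1. Dynkin's formula, applied to $\chi(s-t)\kappa(x-X_s)(1,V_s)$, gives
$$\partial_t\rho+\mathrm{div}\,j=0,\qquad\partial_tj+\mathrm{div}\,\Pi=F-\beta j .\tag{7}$$

Every derivative of $\kappa$ is $O(\kappa)$, and $\kappa(x-y)/\kappa(x)$ lies between two positive constants for $y\in K$. So on a bounded time interval, $\rho,j,\Pi,F$ and all their derivatives are $O(\kappa)$, and $\kappa=O(\rho)$. It follows that
$$u=j/\rho\qquad\text{and}\qquad\Sigma=\Pi/\rho-uu^T$$
are smooth and bounded, with bounded derivatives. They are the mean and covariance of $\tilde V_t$ given $\tilde X_t=x$, and $\rho$ is the density of $\tilde X_t$. By (7), the flow of $u$ transports $\rho$, and its acceleration $\alpha=\partial_tu+(u^T\nabla)u$ satisfies
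$$\rho(\alpha+\beta u)=F-\mathrm{div}(\rho\Sigma).\tag{8}$$

Let $\tilde W(t)=\frac12W_2(\rho(t,\cdot),\pi_K)^2$. Fix $t$, and take $\varphi$ and $A$ for the density $\rho(t,\cdot)$. Let $\Psi_s$ be the flow of $u$ from time $t$ to time $t+s$. Then
$$\tilde W(t+s)\le p(s):=\frac12\int|\Psi_s(x)-\nabla\varphi(x)|^2\rho(t,x)\,dx,$$
with equality at $s=0$. On a bounded time interval, $p''$ is bounded uniformly in $t$ and $s$. So $\tilde W$ is the sum of a concave function and a quadratic. The singular part of $\tilde W''$ is therefore nonpositive, and for almost every $t$ we have $\tilde W'(t)=p'(0)$ and $\tilde W''(t)\le p''(0)$. By (8),
$$\tilde W''+\beta\tilde W'\le\int\rho|u|^2+\int(x-\nabla\varphi)^TF-\int(x-\nabla\varphi)^T\mathrm{div}(\rho\Sigma).\tag{9}$$

The middle term is at most zero. Indeed, at a bounce at $y$ the vector $\Delta V$ is a negative multiple of $\nu$. Since $\kappa$ has mean zero and $\nabla\varphi$ takes its values in $K$,
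$$\int(x-\nabla\varphi(x))^T\nu\;\kappa(x-y)\,dx=\int(y-\nabla\varphi(x))^T\nu\;\kappa(x-y)\,dx\ge0 .$$

In the last term of (9) we integrate by parts. This is allowed because $\nabla\varphi$ is bounded, while $\rho\Sigma$ and its derivatives decay exponentially. The singular part of the Hessian of $\varphi$ is positive semidefinite, and so
$$\tilde W''+\beta\tilde W'\le\int\rho\,\big(|u|^2+\mathrm{tr}\,\Sigma-\mathrm{tr}(\Sigma A)\big).$$

The inequality $z\ge1+\ln z$, applied to the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, gives
$$\mathrm{tr}(\Sigma A)\ge n+\ln\det\Sigma+\ln\det A .$$
Gaussians maximize entropy for a given covariance, so
$$|u|^2+\mathrm{tr}\,\Sigma-n-\ln\det\Sigma\le2\,\mathrm{KL}\big(\mathrm{law}(\tilde V_t\mid\tilde X_t=x)\,\big|\,\gamma\big).$$
By convexity, the $\rho$-average of the right side is at most $2\,\mathsf EH_v(t+\eta S)$. Together with (6), this yields
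$$\tilde W''+\beta\tilde W'\le2\,\mathsf EH_v(t+\eta S)-\int\rho\ln(\mathrm{vol}(K)\rho).\tag{10}$$

Finally, let $\eta\to0$. Since $\mathsf E|\tilde X_t-X_t|^2=O(\eta^2)$, we have $\tilde W\to W$ uniformly. Since $H_v$ is bounded, $\mathsf EH_v(t+\eta S)\to H_v(t)$ as distributions. Up to an additive constant, the last integral in (10) equals $\mathrm{KL}(\rho|\gamma)-\frac12\mathsf E|\tilde X_t|^2$. It is therefore bounded below, and by lower semicontinuity of relative entropy its lower limit is at least $H_x(t)$. Fatou's lemma completes the proof. $\square$

**Theorem 4.3** *Suppose the initial law has bounded density with respect to $\mu$. Let $L=20(1/\beta+\beta\Lambda)=5r+80\Lambda/r$. Then $H(L)\le H(0)/2$.*

**Proof.** Test Lemma 4.2 against $w(t)=\sin^2(\pi t/L)$ on $[0,L]$. This is allowed because $w$ and $w'$ vanish at both ends, and $W$ and $H$ are bounded. By (1), $W(t)\le\Lambda H(0)$. Using Lemma 4.1, we get
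$$\frac L2H(L)\le\int_0^LwH\le3\int_0^LwH_v+\int_0^LW(\beta w'-w'')\le\Big(\frac3\beta+\pi\beta\Lambda+\frac{2\pi^2\Lambda}L\Big)H(0).$$
Since $2\pi^2/L\le\beta$, the factor in parentheses is at most $5(1/\beta+\beta\Lambda)=L/4$. $\square$

## 5 Proof of the mixing bound

We first compare $D$ with $\Lambda$. Let $z$ be the centroid of $K$, and let $y\in K$. The uniform distribution on $(K+y)/2$ has relative entropy $n\ln2$, and its centroid is at distance $|y-z|/2$ from $z$. So (1) gives $|y-z|^2\le8n\Lambda\ln2$, and hence
$$D^2\le23\,n\Lambda .$$
Thus both $t_0$ and $L$ are $O(r+\Lambda/r)$.

By Theorem 3.3, the law at time $t_1$ is within $\varepsilon/2$ of a probability measure bounded by $2M\mu$. The relative entropy of this measure is at most $\ln(2M)$. By Theorem 4.3 and Pinsker's inequality, for $t\ge t_1+kL$ the law of $(X_t,V_t)$ is within
$$\frac\varepsilon2+\sqrt{2^{-k-1}\ln(2M)}$$
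of $\mu$. This is at most $\varepsilon$ for some $k=O(\ln(nD/(r\varepsilon)))$.

The expected number of runs completed by time $t$ is $\lambda t$. By Lemma 2.1, the expected number of bounces is at most $(n+8D^2/r^2+\lambda t/2)/3$. Adding the one unfinished step, we get at most $19nt/r+n+3D^2/r^2$. This proves Theorem 1.1.

For Corollary 1.2 we quote three facts.

- If $\mathrm{Ent}(f^2)\le2c\int|\nabla f|^2d\pi_K$ for all smooth $f$, then $\Lambda\le c$ [24, 3].
- One can take $c=O(D^2)$ for every convex body [2], and $c=O(D)$ for an isotropic one [15].
- An isotropic body contains a unit ball and has $D\le2(n+1)$ [12].

So $\Lambda=O(D^2)$ in general and $\Lambda=O(n)$ in the isotropic case. Substituting in Theorem 1.1 gives the corollary.

## 6 Corners without normals

### 6.1 Skipping scales

Here we prove Theorem 1.3. Let $B$ be the unit ball. We use the following known sampler as a subroutine [19, 11]. It is given a membership oracle for a convex body in $B$, a small $\delta>0$, and a point at distance at least $\delta$ from the boundary. It returns a point whose law is within $\delta$ of uniform, using $(n\ln(1/\delta))^{O(1)}$ queries. We cut it off after this many queries, whatever point it is given.

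Move the origin to the starting point, and put
$$C_j=B\cap\frac{(1+1/n)^j}{D}K,\qquad j=0,1,2,\dots$$
These bodies increase from $C_0=K/D$ to $C_\infty=B$, and $C_j=B$ as soon as $j\ge2n\ln(D/d)$. Each contains a ball of radius $r/D$. Since $C_{j+1}\subseteq(1+1/n)C_j$, we have
$$\mathrm{vol}(C_{j+1})\le e\,\mathrm{vol}(C_j),\qquad\text{and also}\qquad\mathrm{vol}(C_0)\ge(r/D)^n\,\mathrm{vol}(B).\tag{11}$$

However many scales there are, the volume can therefore halve only $O(n\ln(D/r))$ times. We jump between the scales that matter by taking random quantiles, an idea borrowed from nested sampling [25].

The *level* of a point $y\in B$ is the least $j$ with $y\in C_j$. By doubling and bisection it can be found with $O(\ln n+\ln\ln(2D/d))$ queries.

The algorithm keeps an index $j$ and a point $y\in C_j$, initially $j=\infty$ and $y=0$. A *draw* is a call to the sampler for $C_j$ with the point $y$. While $j>0$, we repeat the following round.

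- Make two draws. Let $k$ be the larger of their levels, and put $j'=\max\{k-1,0\}$.
- Make further draws until one lies in $C_{j'}$. Take it as the new $y$, and set $j=j'$.

The output is $Dy$.

Suppose first that all draws are independent and exactly uniform. Then after each round $y$ is uniform in $C_j$, given $j$. In particular the output is uniform in $K$.

Within a round, let $f(i)=\mathrm{vol}(C_i)/\mathrm{vol}(C_j)$. We can write $k=\min\{i:f(i)\ge Z\}$, where $Z$ has density $2z$ on $[0,1]$. By (11), $f(j')\ge Z/e$. So a round makes at most $2+\mathsf E(e/Z)<8$ draws in expectation.

If $j'>0$, then $f(j')<Z$, and $\mathsf EZ=2/3$. By (11) and Markov's inequality, more than $i$ rounds occur with probability at most $(2/3)^i(D/r)^n$. The expected total number of draws is therefore at most some explicit $N=O(n\ln(D/r))$.

Now run the actual algorithm with $\delta=\varepsilon r/(8NnD)$, and abort it after $4N/\varepsilon$ draws. Shrinking $C_j$ towards its inscribed ball shows that at most a fraction $n\delta D/r$ of it lies within $\delta$ of its boundary. So we can couple the actual and the exact draws in such a way that they ever differ with probability at most
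$$N\delta\,(1+nD/r)\le\varepsilon/4 .$$
The exact process is aborted with probability at most $\varepsilon/4$. Hence the error is less than $\varepsilon$.

The expected number of actual draws is at most $N+(\varepsilon/4)(4N/\varepsilon)=2N$. Each requires one call to the sampler and at most one computation of a level. This proves Theorem 1.3.

If exact chords are available, one chord gives the level of a point. The number of queries then does not depend on $d$ at all, as long as $d>0$.

### 6.2 Lower bounds

We now prove Theorem 1.4. For a unit vector $u$, let $K_u$ be the part of $B$ within angle $\pi/6$ of $u$. It has diameter $1$ and contains a ball of radius $1/3$. For $s\le2/3$, the point $su$ is at distance $s/2$ from its boundary.

We use two facts. First,
$$x+q\in K_u,\quad|q|\ge2|x|>0\quad\Longrightarrow\quad\angle(q,u)\le\pi/3,\tag{12}$$
because $\angle(q,x+q)\le\pi/6$. Second, a spherical cap of angular radius $\pi/3$ has measure at most $e^{-n/8}$ [1, Lemma 2.2].

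In (b) and (c), we cut the algorithm off at eight times its worst-case expected cost. It then makes at most $Q$ queries and has error at most $1/4$. It suffices to bound $Q$ from below.

**(a)** Start at $2du$. With probability at least $1-2e^{-n/8}$, the random line makes an angle greater than $\pi/3$ with $u$. By (12), the step then at most triples the distance from the apex. Suppose $2d\cdot3^m\le1/2$ and $m\le e^{n/8}/4$. Then after $m$ steps the walk is in $\frac12B$ with probability at least $1/2$, while the uniform measure of this set is $2^{-n}$.

**(b)** Let $N=\lfloor\log_4(1/(2d))\rfloor$. Choose $u$ uniformly on the sphere and $s$ uniformly from $\{4^{-1},\dots,4^{-N}\}$. Take $K=K_u-su$, with the origin as the starting point. A uniform point of $K$ has norm at least $2s$ with probability at least $1-(3/4)^n$. So with probability at least $1/2$, the output must be a point of $K$ of norm at least $2s$. Call this event success.

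Fix the random choices of the algorithm. Its decision tree contains fewer than $2^{Q+1}$ points, counting both queries and outputs. The intervals $(s/2,2s)$ are disjoint. So for all but $2^{Q+1}$ values of $s$, none of these points has its norm in $(s/2,2s)$.

For such an $s$, follow the branch on which a query $q$ is answered "inside" exactly when $|q|\le s/2$. This branch does not depend on $u$, and its positive answers are correct. By (12), with probability at least $1-(Q+1)e^{-n/8}$, all its points of norm at least $2s$ lie outside $K$. In that case it is the true branch, and it does not succeed. Therefore
$$\frac12\le\frac{2^{Q+1}}N+(Q+1)e^{-n/8},$$
which gives (b).

**(c)** Take $K=K_u$ with $u$ uniform, and start at the apex. Every line lies in a two-dimensional subspace. It can meet $K\setminus\{0\}$ only if the projection of $u$ to this subspace has squared length at least $3/4$. The probability of this is $(1/4)^{(n-2)/2}=2^{2-n}$.

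Follow the branch on which all queries are answered as if $K=\{0\}$. With probability at least $1-(Q+1)2^{2-n}$, these answers are correct and the output is not in $K\setminus\{0\}$. Hence $(Q+1)2^{2-n}\ge3/4$. $\square$

## References

[1] K. Ball: An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge Univ. Press (1997), 1–58.

[2] S. Bobkov: Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.* **27** (1999), 1903–1921.

[3] S. Bobkov, I. Gentil and M. Ledoux: Hypercontractivity of Hamilton–Jacobi equations, *J. Math. Pures Appl.* **80** (2001), 669–696.

[4] S. Bubeck, R. Eldan and J. Lehec: Sampling from a log-concave distribution with projected Langevin Monte Carlo, *Discrete Comput. Geom.* **59** (2018), 757–783.

[5] C. Cercignani and M. Lampis: Kinetic models for gas-surface interactions, *Transport Theory Statist. Phys.* **1** (1971), 101–114.

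[6] Y. Chen and R. Eldan: Hit-and-run mixing via localization schemes, *Discrete Comput. Geom.* **75** (2026), 747–794.

[7] A. B. Dieker and S. Vempala: Stochastic billiards for sampling from the boundary of a convex set, arXiv:1410.5775.

[8] A. Eberle and F. Lörler: Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary, arXiv:2412.16710.

[9] E. Gryazina and B. Polyak: Random sampling: billiard walk algorithm, *European J. Oper. Res.* **238** (2014), 497–504.

[10] A. M. Horowitz: A generalized guided Monte Carlo algorithm, *Phys. Lett. B* **268** (1991), 247–252.

[11] H. Jia, A. Laddha, Y. T. Lee and S. Vempala: Reducing isotropy and volume to KLS: faster rounding and volume algorithms, arXiv:2008.02146.

[12] R. Kannan, L. Lovász and M. Simonovits: Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13** (1995), 541–559.

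[13] Y. Kook and S. Vempala: Spectral gaps of hit-and-run and coordinate hit-and-run, arXiv:2608.16878.

[14] Y. Kook and S. Vempala: Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start, arXiv:2609.15884.

[15] Y. T. Lee and S. Vempala: Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing, arXiv:1612.01507.

[16] Y. P. Liu, R. Peng, A. Stepin and C. Tang: Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

[17] J. Loper: Uniform ergodicity for Brownian motion in a bounded convex set, *J. Theoret. Probab.* **33** (2020), 22–35.

[18] L. Lovász and S. Vempala: Hit-and-run from a corner, *SIAM J. Comput.* **35** (2006), 985–1005.

[19] L. Lovász and S. Vempala: Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, *Proc. of FOCS* (2006), 57–68.

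[20] J. Lu: A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics, arXiv:2605.01933.

[21] P. Monmarché and L. Wang: On the entropic convergence for piecewise deterministic samplers: speedup and obstruction, arXiv:2606.26086.

[22] H. Narayanan, A. Rajaraman and P. Srivastava: Sampling from convex sets with a cold start using multiscale decompositions, *Probab. Theory Related Fields* **191** (2025), 1169–1232.

[23] A. Novikoff: On convergence proofs on perceptrons, *Proc. Symp. Mathematical Theory of Automata* **12** (1962), 615–622.

[24] F. Otto and C. Villani: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* **173** (2000), 361–400.

[25] J. Skilling: Nested sampling for general Bayesian computation, *Bayesian Anal.* **1** (2006), 833–859.

[26] R. L. Smith: Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions, *Operations Res.* **32** (1984), 1296–1308.

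[27] C. Villani: *Topics in Optimal Transportation*, Amer. Math. Soc. (2003).
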